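# SHARP WAITING TIMES IN A HYBRID ITERATIVE ALGORITHM FOR A SPLIT MIXED EQUILIBRIUM PROBLEM AND A FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid algorithm of Husain and Singh for a split mixed equilibrium problem and $M$ nonexpansive mappings with a common solution in Hilbert spaces. We prove that it still converges strongly when the split step and the mappings are skipped, independently of each other, for unbounded but controlled periods. Let the step sizes $\alpha_m$ decrease to zero with $m\alpha_m$ nondecreasing, and let the waiting times be bounded by a nondecreasing sequence $L_m$. Convergence holds for all admissible data and schedules if and only if $\alpha_mL_m\to0$ when $M=1$, and if and only if $\sup_m\alpha_mL_m^2<\infty$ when $M\ge2$. The construction that proves sharpness also gives four closed convex cones in $\ell^2$ for which an unrestricted product of the projections fails to converge weakly.

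**Keywords.** Split mixed equilibrium problem; Nonexpansive mapping; Strong convergence; Waiting time; Unrestricted product of projections.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 49J40.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator. Given bifunctions $F$ on $C\times C$ and $G$ on $Q\times Q$ and mappings $f,g$, the split mixed equilibrium problem (SMEP) asks for $x^*\in C$ with $Ax^*\in Q$ and
$$F(x^*,x)+\langle fx^*,x-x^*\rangle\ge0,\quad G(Ax^*,y)+\langle gAx^*,y-Ax^*\rangle\ge0,\quad\forall\,x\in C,\ y\in Q.\tag{1.1}$$
We write $\Omega$ for its solution set. For nonexpansive mappings $S_1,\dots,S_M$, put $\Gamma=\Omega\cap\bigcap_{j=1}^MFix(S_j)$. The hierarchical problem considered here is to find $p\in\Gamma$ such that
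$$\langle(\mu V-\rho U)p,x-p\rangle\ge0,\quad\forall\,x\in\Gamma,\tag{1.2}$$
where $U,V$ are Lipschitz continuous and $V$ is strongly monotone.

In 2001, Yamada [19] introduced the hybrid steepest descent method for variational inequalities over fixed point sets. In 2014, Zhang and Yang [20] gave a viscosity version that uses the relaxed mappings $S_j^m=(1-\varpi_m^j)I+\varpi_m^jS_j$. In 2019, Husain and Singh [12] added a step for the SMEP. Their method is the case $\varpi_m^0\equiv1$ of the algorithm
$$\begin{cases}x_1\in H_1;\quad y_m=S^F_{r_m}(I-r_mf)x_m;\quad w_m=S^G_{r_m}(I-r_mg)Ay_m;\\ z_m=(1-\varpi_m^0)x_m+\varpi_m^0\big(y_m+\gamma A^*(w_m-Ay_m)\big);\\ x_{m+1}=\alpha_m\rho Ux_m+\beta_mx_m+[(1-\beta_m)I-\alpha_m\mu V]S_M^m\cdots S_1^mz_m,\end{cases}\tag{1.3}$$
where $S_r^F,S_r^G$ are the resolvents recalled in Section 2.

**Theorem 1.1** ([12, Theorem 3.1]). *Let Assumption 2.2 below hold and let $G$ be upper semicontinuous. Let $\varpi_m^0\equiv1$, $\alpha_m,\beta_m\in(0,1)$, $0<r_m<2\min\{\theta_1,\theta_2\}$ and $0<\xi_1<\varpi_m^j<\xi_2<1$ for $j\ge1$. Suppose that*

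(i) *$\alpha_m\to0$ and $\sum\alpha_m=\infty$;*

(ii) *$0<\liminf\beta_m\le\limsup\beta_m<1$;*

(iii) *$\liminf r_m>0$;*

(iv) *$\varpi_{m+1}^j-\varpi_m^j\to0$ for every $j$.*

*Then the iterates (1.3) have a strong limit in $\Gamma$.*

We have stated the theorem with two adjustments. First, the mappings are defined on the whole spaces, because the iterates need not stay in $C$. Second, [12] places the limit in the solution set $\Phi$ of the variational inequality for $I-U$ over $\bigcap_jFix(S_j)$, but its proof takes $\Phi=\bigcap_jFix(S_j)$. We follow the proof, since the other reading is false. Indeed, on $\mathbb R$ with $F=G=0$, $f=g=0$, $S_j=V=I$, $U\equiv1$, $\mu=1$ and $\rho=\frac12$, we have $\Phi=\{1\}$ and $x_m\to\frac12$.

Theorem 1.1 uses every mapping in every iteration, with a weight bounded away from zero. Aoyama and Kimura [2] treated strongly nonexpansive sequences without conditions such as (iv). Cegielski and Zalas [7] allowed mappings to be skipped for bounded periods. Recently, Sulaver [14] allowed the weights in a split viscosity method to vanish, provided that they dominate $\alpha_m$ outside index sets on which $\sum\alpha_m$ is finite. That paper also covers $r_m\to0$ and demicontractive mappings, which we do not consider. None of these results lets a mapping be idle for unbounded periods that carry an infinite total step size.

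Such schedules are tied to an old problem. In 1965, Amemiya and Ando [1] proved that projections onto finitely many closed subspaces, applied in any order, produce a weakly convergent sequence. After work of Bruck [6], Dye and Reich [9] proved the same for three closed convex sets with a common point. To our knowledge, the case of four or more convex sets has remained open; see Borodin and Kopecká [5].

In this paper, we extend Theorem 1.1 to schedules with unbounded waiting times (Theorem 3.1). For regular step sizes we determine exactly which bounds on the waiting times guarantee convergence (Theorem 3.2). For example, if $\alpha_m=1/(m+1)$, a nondecreasing bound $L_m$ does so precisely when $L_m=o(m)$ for $M=1$, and precisely when $L_m=O(\sqrt m)$ for $M\ge2$. The construction behind the second threshold also answers the question on four convex sets in the negative (Theorem 4.1).

## 2. PRELIMINARIES

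We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence and $P_D$ for the metric projection onto $D$. We often use
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$

**Lemma 2.1** ([3]). *Let $S$ be a nonexpansive self-mapping of a Hilbert space. Then $Fix(S)$ is closed and convex, and $I-S$ is $\frac12$-inverse strongly monotone. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.2** (Kirszbraun–Valentine [17]). *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3** ([18]). *Let $s_m\ge0$ and $s_{m+1}\le(1-t_m)s_m+o(t_m)$, where $t_m\in(0,1)$ and $\sum t_m=\infty$. Then $s_m\to0$.*

**Assumption 2.1.** For all $x,y,z\in C$, we have $F(x,x)=0$, $F(x,y)+F(y,x)\le0$ and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, and $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4** ([8]). *Let Assumption 2.1 hold and let $r>0$. For each $x\in H_1$ there is a unique $z=S_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $S_r^F$ is firmly nonexpansive.*

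**Assumption 2.2** (data).

(i) $F$ and $G$ satisfy Assumption 2.1 on $C$ and $Q$, respectively.

(ii) $f:H_1\to H_1$ and $g:H_2\to H_2$ are inverse strongly monotone with constants $\theta_1,\theta_2>0$. For $f$, this means $\langle fx-fy,x-y\rangle\ge\theta_1\|fx-fy\|^2$.

(iii) $S_1,\dots,S_M:H_1\to H_1$ are nonexpansive, $\Gamma\ne\emptyset$, $\gamma>0$ and $\gamma\|A\|^2<1$.

(iv) $V:H_1\to H_1$ is $l$-Lipschitz and $\eta$-strongly monotone, $U:H_1\to H_1$ is $\tau$-Lipschitz, $0<\mu<2\eta/l^2$ and $0<\rho\tau<\zeta:=1-\sqrt{1-\mu(2\eta-\mu l^2)}$.

**Assumption 2.3** (parameters).

(i) $\alpha_m\in(0,1)$, $\beta_m\in[0,1)$, and $\alpha_m+\beta_m\le1$ for large $m$.

(ii) $\varpi_m^0\in[0,1]$, and $\varpi_m^j\in[0,\xi]$ for $j\ge1$, where $\xi<1$.

(iii) $0<r_m\le2\min\{\theta_1,\theta_2\}$ and $\liminf r_m>0$.

(iv) $\liminf\beta_m>0$ or $\limsup r_m<2\theta_1$.

For $0<r\le2\min\{\theta_1,\theta_2\}$, put
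$$X_r=S_r^F(I-rf),\quad Y_r=S_r^G(I-rg),\quad W_r=I-\gamma A^*(I-Y_r)A,\quad Z_r=W_rX_r.$$

**Lemma 2.5.** *Let Assumption 2.2 hold.*

(i) *$\Omega$ is closed and convex, and $Z_r$ is nonexpansive and fixes every point of $\Omega$.*

(ii) *If $\inf r_n>0$, $x_n\rightharpoonup x$ and $x_n-Z_{r_n}x_n\to0$, then $x\in\Omega$.*

(iii) *For each $r^*<2\theta_1$ there is $K$ such that $\|x-Z_rx\|^2\le K(\|x-q\|^2-\|Z_rx-q\|^2)$ for all $r\le r^*$, $x\in H_1$ and $q\in\Omega$.*

*Proof.* The mappings $I-rf$ and $I-rg$ are nonexpansive, hence so are $X_r$ and $Y_r$. By Lemma 2.4, $\Omega=Fix(X_r)\cap A^{-1}Fix(Y_r)$. Lemma 2.1 gives
$$\|W_ry-W_ry'\|^2\le\|y-y'\|^2-\gamma(1-\gamma\|A\|^2)\|(I-Y_r)Ay-(I-Y_r)Ay'\|^2.\tag{2.2}$$
This proves (i).

For (ii), apply (2.2) with $y=y_n:=X_{r_n}x_n$ and $y'\in\Omega$. We get $(I-Y_{r_n})Ay_n\to0$, and then $x_n-y_n\to0$. Let $r=\inf r_n$. The definition of the resolvent gives
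$$y_n=S_r^F\Big(y_n+\frac r{r_n}(x_n-y_n)-rfx_n\Big),$$
so $\|y_n-X_rx_n\|\le\|x_n-y_n\|$. Thus $(I-X_r)x_n\to0$, and likewise $(I-Y_r)Ay_n\to0$. Now apply Lemma 2.1.

In (iii), the factors $I-rf$, $S_r^F$ and $W_r$ are averaged with constants bounded away from $1$. The same is therefore true of $Z_r$ (see [3, Chapter 4]), which gives the inequality. □

## 3. MAIN RESULTS

Divide the indices into consecutive *rounds* $I_k=\{m_k,\dots,m_{k+1}-1\}$, where $1=m_1<m_2<\cdots$, and put
$$\ell_k=m_{k+1}-m_k,\qquad a_k=\sum_{m\in I_k}\alpha_m,\qquad c_k=\min_{0\le j\le M}\sum_{m\in I_k}(1-\beta_m)\varpi_m^j.$$
The rounds are used only in the analysis. The order in which the mappings act within a round is arbitrary.

**Theorem 3.1.** *Let Assumptions 2.2 and 2.3 hold. Suppose that, for some division into rounds,*
$$c_k>0,\qquad a_k\to0,\qquad a_k/c_k\to0,\qquad\sum a_k=\infty,$$
*and that one of the following conditions holds:*

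(a) *$a_k\ell_k\to0$;*

(b) *$\sup_ka_k\ell_k<\infty$ and $a_{k+1}/a_k\to1$;*

(c) *$M=1$.*

*Then the sequence $\{x_m\}$ generated by (1.3) converges strongly to the unique solution $p\in\Gamma$ of (1.2).*

Step 1 below uses a comparison argument of Suzuki [15]. Case (a) is a routine combination of ideas of Tseng [16] and Maingé [13]. The substantial cases are (b) and (c), where the iterates can move a fixed distance within a round. Case (b) quantifies a growth property of weak limits of the kind observed in [5], and case (c) adapts a switching argument from [9].

*Proof.* Discarding finitely many rounds, we may assume that the asymptotic bounds in Assumption 2.3 hold uniformly in $m$. In case (c), we merge consecutive rounds until the sum of their $c_k$ first reaches $1$. This is possible because $\sum c_k=\infty$. The new rounds satisfy $c_k\ge1$ and still $a_k\to0$. The proof has six steps.

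**Step 1.** We reduce the problem to a constant anchor.

The mapping $I-\mu V$ is $(1-\zeta)$-Lipschitz, so $\Psi=\rho U+I-\mu V$ is a contraction. The unique fixed point $p$ of $P_\Gamma\Psi$ is the unique solution of (1.2). Put $u=\Psi p$, $\lambda_m=1-\alpha_m-\beta_m$ and
$$T_m=S_M^m\cdots S_1^m\big((1-\varpi_m^0)I+\varpi_m^0Z_{r_m}\big).$$
Then (1.3) reads
$$x_{m+1}=\alpha_m\big(\rho Ux_m+(I-\mu V)T_mx_m\big)+\beta_mx_m+\lambda_mT_mx_m.$$
If $x'_{m+1}=\alpha_mu+\beta_mx'_m+\lambda_mT_mx'_m$, then
$$\|x_{m+1}-x'_{m+1}\|\le\big(1-(\zeta-\rho\tau)\alpha_m\big)\|x_m-x'_m\|+\alpha_m\|x'_m-p\|.$$
By Lemma 2.3, it suffices to prove that $x'_m\to p$. We drop the primes and move the origin to $p$. Thus
$$x_{m+1}=\alpha_mu+\beta_mx_m+\lambda_mT_mx_m,\qquad0\in\Gamma,\qquad\langle u,q\rangle\le0\quad\forall\,q\in\Gamma.\tag{3.1}$$
By induction, $\|x_m\|\le R:=\max\{\|x_1\|,\|u\|\}$. Below, $K$ denotes constants that depend only on the data, on $R$ and on the uniform bounds for the parameters.

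**Step 2.** We estimate one iteration.

Put $D_0=\Omega$ and $B_m^0=Z_{r_m}$. For $j\ge1$, put $D_j=Fix(S_j)$ and $B_m^j=S_j$. Define $x_m^0=x_m$ and
$$x_m^{j+1}=x_m^j+\varpi_m^j(B_m^jx_m^j-x_m^j),\qquad\delta_m^j=\lambda_m(x_m^{j+1}-x_m^j),$$
$$\kappa_m^j=\lambda_m\varpi_m^j,\qquad d_m^j=\|x_m-B_m^jx_m\|,$$
$$e_m=\lambda_m\big(\|x_m\|^2-\|T_mx_m\|^2\big)+\frac{\lambda_m\beta_m}{1-\alpha_m}\|x_m-T_mx_m\|^2.$$
From (3.1) and (2.1), we have
$$x_{m+1}-x_m=\alpha_m(u-x_m)+\sum_{j=0}^M\delta_m^j,\tag{3.2}$$
$$\|x_{m+1}\|^2\le(1-\alpha_m)\|x_m\|^2-e_m+2\alpha_m\langle u,x_{m+1}\rangle.\tag{3.3}$$

The numbers $\lambda_m(\|x_m^j\|^2-\|x_m^{j+1}\|^2)$ are nonnegative, and their sum is at most $e_m$. Since $\varpi_m^j\le\xi<1$ for $j\ge1$, it follows that
$$\lambda_m\|x_m^{j+1}-x_m^j\|^2\le Ke_m\tag{3.4}$$
for $j\ge1$. If $\sup r_m<2\theta_1$, Lemma 2.5(iii) gives (3.4) for $j=0$. If $\inf\beta_m>0$, then $\lambda_m\|x_m-T_mx_m\|^2\le Ke_m$, and (3.4) for $j=0$ follows from the triangle inequality. Hence
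$$-2\langle\delta_m^j,x_m^j\rangle=\lambda_m\big(\|x_m^j\|^2-\|x_m^{j+1}\|^2+\|x_m^{j+1}-x_m^j\|^2\big)\le Ke_m.$$
For $q\in D_j$, Lemma 2.1 gives $2\langle\delta_m^j,q-x_m^j\rangle\ge\kappa_m^j\|B_m^jx_m^j-x_m^j\|^2$. We use this both for general $q$ and for $q=0$. Together with (3.4) and $d_m^j\le\|B_m^jx_m^j-x_m^j\|+2\|x_m^j-x_m\|$, it yields
$$\|\delta_m^j\|\le K\kappa_m^j,\qquad\|\delta_m^j\|^2+\kappa_m^j(d_m^j)^2\le Ke_m,\qquad\langle\delta_m^j,q\rangle\ge-Ke_m\quad\forall\,q\in D_j.\tag{3.5}$$

Let $E_k=\sum_{m\in I_k}e_m$. For large $k$ we have $\sum_{m\in I_k}\kappa_m^j\ge c_k-a_k\ge c_k/2$, so
$$\min_{m\in I_k}(d_m^j)^2\le KE_k/c_k.\tag{3.6}$$
Finally, Lemmas 2.1 and 2.5(ii) show that, along any subsequence,
$$x_m\rightharpoonup x\ \text{ and }\ d_m^j\to0\quad\Longrightarrow\quad x\in D_j.\tag{3.7}$$

**Step 3.** We assume that $\Lambda=\limsup\|x_m\|^2>0$ and select suitable rounds.

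By (3.3), $\|x_{m+1}\|^2\le\|x_m\|^2+2R^2\alpha_m$. Since $a_k\to0$, we get $\limsup_k\|x_{m_k}\|^2=\Lambda$. Let $\bar a=\Lambda/(8R^2)$. Choose finite sets $\mathcal W_n$ of consecutive rounds, moving to infinity, such that $\sum_{k\in\mathcal W_n}a_k\to\bar a$ and the squared norm of the first iterate after $\mathcal W_n$ tends to $\Lambda$. For large $n$, we have $\|x_m\|^2\ge\Lambda/2$ throughout $\mathcal W_n$.

Put $h_k=\max_{m\in I_k}\langle u,x_{m+1}\rangle\le R^2$. Summing (3.3), we obtain
$$\liminf_{n\to\infty}\sum_{k\in\mathcal W_n}(2a_kh_k-E_k)\ge\frac{\Lambda\bar a}2>0.\tag{3.8}$$
In particular, $\sum_{k\in\mathcal W_n}E_k$ is bounded. We contradict (3.8) in each case.

**Step 4.** We treat case (a).

Rounds with $E_k>2R^2a_k$ contribute negatively to (3.8). Consider a sequence of other rounds. By (3.2) and (3.5), the iterates travel at most $K(a_k+\sqrt{\ell_kE_k})\to0$ during $I_k$. By (3.6) and (3.7), all their weak cluster points lie in $\Gamma$. Hence $\limsup h_k\le0$ along these rounds, which contradicts (3.8).

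**Step 5.** We treat case (b).

Call a group of $N$ consecutive rounds *cheap* if $\sum E_k\le2R^2\sum a_k$ over the group. For fixed $N$, every sufficiently late group satisfies $\max a_k\le2\min a_k$. Put $\sigma_m=\alpha_m\|u-x_m\|+\sum_j\|\delta_m^j\|$. In a sufficiently late cheap group,
$$\sum\sigma_m\le2R\sum a_k+K\Big(\sum\ell_k\sum E_k\Big)^{1/2}\le bN,$$
where $b>0$ does not depend on $N$.

Fix $\varepsilon>0$. By (3.1) and weak compactness, there is $\varepsilon_0>0$ such that
$$\|q\|\le R,\quad\langle u,q\rangle\ge\varepsilon\quad\Longrightarrow\quad\max_j\operatorname{dist}(q,D_j)>\varepsilon_0.\tag{3.9}$$
Put $b_0=4b/\varepsilon$, $\varepsilon_{\nu+1}=\min\{\varepsilon_\nu/2,\varepsilon_\nu^2/(4b_0)\}$ and $\Delta=\varepsilon_{M+1}^2/2$. Choose $N$ with $1+2R^2/\Delta<\varepsilon N/2$.

*We claim that every sufficiently late cheap group has at most $\varepsilon N$ rounds with $h_k>\varepsilon$.*

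Suppose that a sequence of cheap groups moving to infinity violates the claim. We may assume that $h_k>\varepsilon$ occurs at the same positions in each group; call these positions *bad*. Interpolate the iterates of the $n$th group linearly, allowing time $\sigma_m$ for step $m$, and keep the path constant after the last step. This gives $1$-Lipschitz paths $v_n:[0,bN]\to H_1$. Along these groups, $\sum\alpha_m$, $\sum e_m$ and $\max\sigma_m$ tend to zero.

By a diagonal argument, we may assume that $v_n(t)\rightharpoonup v(t)$ for all $t$. Then $v$ is $1$-Lipschitz, and $v_n(t_n)\rightharpoonup v(t)$ whenever $t_n\to t$. We may also assume that the times bounding the rounds converge to $s_0\le\dots\le s_N$. In these groups $E_k\le4R^2Na_k$. Hence, by (3.6) and (3.7), each set $v([s_{i-1},s_i])$ meets every $D_j$.

For $s<t$, let $J=\{j:D_j\cap v([s,t])\ne\emptyset\}$. We show that
$$\langle v(t)-v(s),q\rangle\ge-(t-s)\max_{j\in J}\operatorname{dist}(q,D_j),\quad\forall\,q\in H_1,\tag{3.10}$$
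where $\max\emptyset=0$. Up to $o(1)$, the vector $v_n(t)-v_n(s)$ is the sum of the $\delta_m^j$ over the steps lying in $[s,t]$. If $j\notin J$, then (3.7) shows that $d_m^j$ is bounded away from zero on these steps for large $n$. So $\sum_m\|\delta_m^j\|\to0$ by (3.5). If $j\in J$, then (3.5) applied to $P_{D_j}q$ gives
$$\langle\delta_m^j,q\rangle\ge-Ke_m-\|\delta_m^j\|\operatorname{dist}(q,D_j).$$
Summing proves (3.10).

If $t$ is close enough to $s$, then $v(s)\in D_j$ for all $j\in J$. Taking $q=v(s)$ in (3.10) gives $\|v(t)\|\ge\|v(s)\|$. By continuity, $\|v\|$ is nondecreasing.

Now let $i<N$ be a bad position with $s_{i+1}-s_{i-1}\le b_0$. There is $s\in[s_{i-1},s_i]$ such that $q=v(s)$ satisfies $\langle u,q\rangle\ge\varepsilon$. For some $\nu\in\{0,\dots,M+1\}$, none of the $M+1$ numbers $\operatorname{dist}(q,D_j)$ lies in $(\varepsilon_{\nu+1},\varepsilon_\nu]$. Since $v([s_i,s_{i+1}])$ meets every $D_j$, (3.9) yields a first time $t\in(s,s_{i+1}]$ with $\|v(t)-q\|=\varepsilon_\nu$. Every $D_j$ met during $[s,t]$ is within $\varepsilon_\nu$ of $q$, hence within $\varepsilon_{\nu+1}$. By (3.10),
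$$\|v(t)\|^2-\|q\|^2=\varepsilon_\nu^2+2\langle v(t)-q,q\rangle\ge\varepsilon_\nu^2-2b_0\varepsilon_{\nu+1}\ge\Delta.$$
Thus $\|v\|^2$ increases by at least $\Delta$ on $[s_{i-1},s_{i+1}]$, and there are at most $2R^2/\Delta$ such positions. At most $2bN/b_0=\varepsilon N/2$ positions have $s_{i+1}-s_{i-1}>b_0$. Counting also $i=N$, we find fewer than $\varepsilon N$ bad positions. This proves the claim.

Divide $\mathcal W_n$ into groups of $N$ rounds and fewer than $N$ remaining rounds. The remaining rounds contribute at most $o(1)$ to (3.8). Groups that are not cheap contribute negatively. A late cheap group contributes at most $2\varepsilon(1+2R^2)\sum a_k$. For small $\varepsilon$, this contradicts (3.8).

**Step 6.** We treat case (c).

Let $\{q_i\}_{i\ge1}$ be dense in the set of points of $\Gamma$ that have norm at most $R$ and lie in the closed linear span of the iterates. By (3.2) and (3.5),
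$$\langle x_{m+1}-x_m,q_i\rangle\ge-K(e_m+\alpha_m).$$
So the bounded sequences $\langle x_m,q_i\rangle$ have variation on $\mathcal W_n$ bounded uniformly in $i$ and $n$. With $e_m'=\sum_i2^{-i}|\langle x_{m+1}-x_m,q_i\rangle|$, the sum of $e_m+e'_m$ over $\mathcal W_n$ is therefore bounded. Put
$$E_k'=\sum_{m\in I_k\cup I_{k+1}}(e_m+e_m').$$

*We claim that $\limsup h_k\le0$ along every subsequence on which $E'_k\to0$.*

Let $n_k-1\in I_k$ and $x_{n_k}\rightharpoonup v$ along such a subsequence. By (3.1), it suffices to show that $v\in\Gamma$. Choose $\epsilon_k>0$ with $\epsilon_k\to0$ and $E'_k/\epsilon_k^2\to0$.Call $m\in I_k\cup I_{k+1}$ *$j$-small* if $d_m^j\le\epsilon_k$. By (3.6), for large $k$ the round $I_{k+1}$ contains a $j$-small index for each $j=0,1$. By (3.5), the sum of $\|\delta_m^j\|$ over the indices that are not $j$-small tends to zero. The largest single step in the two rounds also tends to zero.

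Let $n_k'\ge n_k$ be the first index that is $0$-small or $1$-small. The argument is symmetric in $j$, so after passing to a subsequence we assume that it is $0$-small. Then $x_{n_k'}-x_{n_k}\to0$, and $v\in D_0$ by (3.7).

Let $n_k''\ge n_k'$ be the first $1$-small index, and let $n_k'''$ be the last $0$-small index in $[n_k',n_k'']$. Then $x_{n_k''}-x_{n_k'''}\to0$. Along a further subsequence, $x_{n_k''}\rightharpoonup w\in D_0\cap D_1=\Gamma$.

Sum (3.2) over $n_k\le m<n_k''$. The terms $\delta_m^1$ contribute $o(1)$, and $v\in D_0$, so (3.5) gives $\langle w-v,v\rangle\ge0$. Since $E_k'\to0$, we also have $\langle w-v,q_i\rangle=0$ for all $i$, and thus $\langle w-v,w\rangle=0$. Hence $v=w\in\Gamma$, which proves the claim.

Consequently, for each $\varepsilon>0$, the numbers $E'_k$ are bounded away from zero on the late rounds with $h_k>\varepsilon$. Each $\mathcal W_n$ contains only a bounded number of these rounds, so the sum of their $a_k$ tends to zero. The sum in (3.8) is then at most $2\varepsilon\bar a+o(1)$, which is a contradiction for small $\varepsilon$.

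Thus $\Lambda=0$ in all three cases. □

Rounds of length one give the following result. It contains Theorem 1.1 and shows that condition (iv), the lower bound $\xi_1$ and the upper semicontinuity of $G$ can be dropped or weakened.

**Corollary 3.1.** *Let Assumptions 2.2 and 2.3 hold, with $\alpha_m\to0$ and $\sum\alpha_m=\infty$. If $\varpi_m^j>0$ and $\alpha_m/((1-\beta_m)\varpi_m^j)\to0$ for $j=0,\dots,M$, then $x_m\to p$.*

*Proof.* Apply Theorem 3.1(a) with $I_k=\{k\}$. □

Next, we determine the exact threshold. We say that the parameters have *waiting times at most $L_m$* if
$$\inf_{m\ge1}\ \min_{0\le j\le M}\ \sum_{i=m}^{m+L_m-1}(1-\beta_i)\varpi_i^j>0.\tag{3.11}$$

**Theorem 3.2.** *Let $\{\alpha_m\}\subset(0,1)$ be nonincreasing with limit $0$, and let $\{m\alpha_m\}$ be nondecreasing. Let $\{L_m\}$ be a nondecreasing sequence of positive integers, and fix $M\ge1$. The following are equivalent.*

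(A) *The sequence (1.3) converges strongly to a point of $\Gamma$ for all spaces and data satisfying Assumption 2.2, all starting points, and all remaining parameters satisfying Assumption 2.3 and (3.11).*

(B) *Either $M=1$ and $\alpha_mL_m\to0$, or $M\ge2$ and $\sup_m\alpha_mL_m^2<\infty$.*

*In that case, the limit is the solution of (1.2).*

*Proof.* Since $\alpha_m\ge\alpha_1/m$, we have $\sum\alpha_m=\infty$.

Assume (B). If $M=1$, take $\ell_k=L_{m_k}$. Then $a_k\le\alpha_{m_k}L_{m_k}\to0$ and $\inf c_k>0$, so Theorem 3.1(c) applies.

If $M\ge2$, put $K=\sup\sqrt{\alpha_m}L_m$ and $\ell_k=\lceil K/\sqrt{\alpha_{m_k}}\rceil$. Then $\inf c_k>0$, $\ell_k\to\infty$ and $\ell_k=O(\sqrt{m_k})$. Hence
$$1\ge\frac{\alpha_{m_{k+1}}}{\alpha_{m_k}}\ge\frac{m_k}{m_{k+1}}\to1,\qquad a_k\sim K\sqrt{\alpha_{m_k}},$$
and Theorem 3.1(b) applies.

Now suppose that (B) fails and $M=1$. Then $\alpha_mL_m\ge\varepsilon>0$ for infinitely many $m$. On $\mathbb R$, take $F=G=0$, $f=g=0$, $S_1=0$, $U\equiv1$, $V=I$, $\rho=\mu=1$, $\beta_m=0$, $\varpi_m^0=1$ and $x_1=0$. Then $\Gamma=\{0\}$ and
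$$x_{m+1}=\alpha_m+(1-\alpha_m)(1-\varpi_m^1)x_m.$$
For a sparse sequence of such $m$, put $\varpi_i^1=0$ on the $\min\{L_m,m\}-1$ indices starting at $m$. Put $\varpi_i^1=\frac12$ elsewhere. Then (3.11) holds. On each idle interval, $\sum\alpha_i\ge\frac12(\min\{\varepsilon,\alpha_1\}-\alpha_m)$, and the interval ends with an iterate at least $1-\exp(-\sum\alpha_i)$. So $x_m\not\to0$.

If (B) fails and $M\ge2$, Example 4.1 below shows that (A) fails. □

## 4. TWO EXAMPLES

Both examples steer an orbit along a curve on a sphere. This idea goes back to Genel and Lindenstrauss [10], who combined it with Lemma 2.2 (see also [4]), and to Hundal [11], who used a cone and a hyperplane. Their orbits converge weakly. The new ingredient here is a three-coloured polygon that returns infinitely often to each of two separated regions.

All congruences in this section are modulo $3$. Edge $k$ of a polygon joins vertices $k$ and $k+1$, and its *colour* is the residue of $k$. Thus vertex $l$ lies on an edge of the same colour as edge $k$ exactly when $l-k\equiv0$ or $1$.

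**Lemma 4.1.** *In a separable Hilbert space, there are vectors $v_0=0,v_1,v_2,\dots$ of norm at most $1$ and mutually orthogonal vectors $v_1^*,v_2^*,\dots$ such that:*

(i) *$\langle v_k^*,v_l\rangle$ equals $1$ for $k=l$ and $0$ otherwise;*

(ii) *$\langle v_k,v_l\rangle\ge0$, and every set $J_n=\{k:\langle v_k,v_n\rangle\ne0\}$ is finite;*

(iii) *$\langle v_{k+1}-v_k,v_l\rangle\ge0$ if $l>k$, and also if $l-k\equiv0$ or $1$.*

*Proof.* Let $\psi_t(x)=\sqrt{3/2}\max\{0,1-|x-t|\}\in L^2(\mathbb R)$ and $\chi(t)=\langle\psi_0,\psi_t\rangle$. The function $\chi$ is nonnegative and nonincreasing on $[0,\infty)$, with $\chi(0)=1$ and $\chi=0$ on $[2,\infty)$. We have $\|\psi_t-\psi_s\|\le\sqrt3|t-s|$ and $\chi(t)=1-\frac12\|\psi_t-\psi_0\|^2$. Therefore
$$|\chi(t)-\chi(s)|\le\min\{2,\tfrac32(s+t)\}\,|t-s|,\quad s,t\ge0.\tag{4.1}$$

Divide the positive integers into consecutive *stages* $\sigma=1,2,\dots$, where stage $\sigma$ has $N_\sigma$ elements. Put $\delta_\sigma=1/(\sigma+3)$, and put $h_k=\delta_\sigma/N_\sigma$ for $k$ in stage $\sigma$. We choose the sizes recursively. Let $B_1=0$ and $N_1=2$. For $\sigma>1$, with $n$ the last index of stage $\sigma-1$, let
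$$B_\sigma=2(1+1/h_n)^n,\qquad N_\sigma\ge\max\{N_{\sigma-1},\,2+B_\sigma^2\}.$$
Then $h_k$ is nonincreasing and $t_k:=h_1+\dots+h_k\to\infty$.

For $1\le k\le l$, let $l^*$ be the element of $\{l-1,l,l+1\}$ congruent to $k$, and put
$$\Theta(k,l)=\Theta(l,k)=\chi(t_{l^*}-t_k).$$
For the pairs in (iii) with $k,l\ge1$, we have
$$\Theta(k+1,l)\ge\Theta(k,l).\tag{4.2}$$
To see this, consider three cases.

- If $l\le k$, both $k$ and $k+1$ are rounded to the same index congruent to $l$, so equality holds.
- If $l>k$ and $l-k\in\{3d,3d+1\}$, then (4.2) follows from $t_{k+1+3d}-t_{k+1}\le t_{k+3d}-t_k$.
- If $l>k$ and $l-k\equiv2$, then (4.2) follows from $t_{l-1}-t_{k+1}\le t_{l+1}-t_k$.

We now realize $\Theta$ as a Gram matrix, exactly between different stages and approximately within a stage. Let $e_k,e_k'$ $(k\ge1)$ be orthonormal vectors orthogonal to $L^2(\mathbb R)$. For $l$ in stage $\sigma$, with $n$ the number of indices in earlier stages, put
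$$w_l=\psi_{t_l}+h_l(e_l+e_l')+\sum_{k\le n}c_{lk}e_k,$$
and set $c_{lk}=0$ for $k>n$. The coefficients $c_{l1},\dots,c_{ln}$ are determined successively by the requirement $\langle w_k,w_l\rangle=\Theta(k,l)$, that is,
$$h_kc_{lk}+\sum_{i<k}c_{ki}c_{li}=\Theta(k,l)-\chi(t_l-t_k),\qquad k=1,\dots,n.$$
By (4.1), the right side has absolute value at most $2h_l$. Assume inductively that $|c_{ki}|\le1$ for $k\le n$. Then the quantity $2h_l+\sum_{i\le k}|c_{li}|$ grows by a factor of at most $1+1/h_n$ with each $k$. Hence $\sum_k|c_{lk}|\le B_\sigma h_l$, and
$$\|w_l-\psi_{t_l}\|^2\le(2+B_\sigma^2)h_l^2\le\delta_\sigma h_l\le1.$$
This also continues the induction.

For $k,l$ in the same stage $\sigma$, the last estimate and (4.1) give
$$|\langle w_k,w_l\rangle-\Theta(k,l)|\le\epsilon_k:=4\delta_\sigma h_k.$$
The sequence $\epsilon_k$ is nonincreasing, $\epsilon_k\le\frac14$, and $\sum\epsilon_k=4\sum\delta_\sigma^2<\infty$. Moreover, (4.1) shows that $\Theta(k,l)\ge\chi(\frac12)\ge\frac12$ whenever $|t_k-t_l|\le\frac14$.

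Put $v_k=\varrho_kw_k$, where $\varrho_{k+1}=(1+8\epsilon_k)\varrho_k$. The sequence $\varrho_k$ is bounded, so a small $\varrho_1>0$ ensures $\|v_k\|\le1$. The vectors $v_k^*=e_k'/(\varrho_kh_k)$ satisfy (i). Property (ii) holds because $\langle w_k,w_l\rangle\ge\frac14$ within a stage, while between stages it equals $\Theta(k,l)\ge0$ and vanishes for $|t_k-t_l|\ge3$.

For $k=0$ or $l=0$, property (iii) follows from (ii). Otherwise we need
$$(1+8\epsilon_k)\langle w_{k+1},w_l\rangle\ge\langle w_k,w_l\rangle.$$
If $l$ shares a stage with neither $k$ nor $k+1$, this follows from (4.2). In the remaining case, $|t_{k+1}-t_l|\le\frac14$, so $\Theta':=\Theta(k+1,l)\ge\frac12$. By (4.2),
$$(1+8\epsilon_k)\langle w_{k+1},w_l\rangle\ge(1+8\epsilon_k)(\Theta'-\epsilon_k)\ge\Theta'+\epsilon_k\ge\langle w_k,w_l\rangle.\qquad□$$

**Lemma 4.2.** *In a separable Hilbert space, there are $u\ne0$ and closed polygons $X_0^\nu,\dots,X_{P_\nu}^\nu$ $(\nu\ge1)$, with $X_0^\nu=X_{P_\nu}^\nu=0$, $P_\nu\equiv0$ and $\|X_k^\nu\|\le8$, such that:*

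(i) *$\langle X_{k+1}^\nu-X_k^\nu,X_l^\nu\rangle>0$ for $0\le k<l<P_\nu$;*

(ii) *$\langle X_{k+1}^\nu-X_k^\nu,X_l^{\nu'}\rangle\ge0$ if $\nu<\nu'$ and $l-k\equiv0$ or $1$;*

(iii) *$\langle u,X_k^\nu\rangle\ge0$, $\langle u,X_1^\nu\rangle=\|u\|^2$, and $X_1^\nu\to u$.*

*Proof.* Let $u=v_1$. By Lemma 4.1(ii), $\min J_n\to\infty$. Choose indices $n_\nu\equiv2$ with $\min J_{n_1}>1$ and $\min J_{n_{\nu+1}}>\max J_{n_\nu}$.

Fix $\nu$ and write $n=n_\nu$. For $j=0,1,2$, put
$$\xi_j=-\frac13v_n+\frac13\sum_{k\in J_n}\langle v_n,v_k\rangle v_k^*-\sum_{k\in J_n,\ k-j\equiv2}\langle v_n,v_k\rangle v_k^*.$$
Then
$$\xi_0+\xi_1+\xi_2=-v_n,\qquad\langle\xi_j,v_l\rangle=\begin{cases}0,&l-j\equiv0\text{ or }1,\\-\langle v_n,v_l\rangle,&l-j\equiv2.\end{cases}\tag{4.3}$$
Let $\Xi=\max_j\|\xi_j\|$, choose an integer $N>\max\{4n\Xi,2\Xi^2\}$, and put $P_\nu=n+3N+1$. Define
$$Y_k=v_k,\quad b_k=\frac kn\qquad(0\le k\le n),$$
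$$Y_{k+1}=Y_k+\frac{\xi_{k\bmod3}}N,\quad b_{k+1}=b_k+\frac2N\qquad(n\le k<n+3N).$$
Then $Y_{n+3N}=0$. Each $Y_l$ with $l\ge n$ is within $2\Xi/N$ of the segment $[0,v_n]$.

Take a new unit vector $\bar e_\nu$, orthogonal to all other vectors used. Put $X_k^\nu=Y_k+b_k\bar e_\nu$ for $k<P_\nu$, and $X_{P_\nu}^\nu=0$. Since $\|Y_k\|\le2$ and $b_k\le7$, we have $\|X_k^\nu\|\le8$.

We check (i), using Lemma 4.1(iii) and (4.3). The inner product in question is at least
$$\frac{b_l}n\quad(k<l\le n),\qquad\frac1n-\frac{4\Xi}N\quad(k<n<l),\qquad\frac1N\Big(1-\frac{2\Xi^2}N\Big)\quad(n\le k<l).$$
All three bounds are positive.

In (ii), the vectors $\bar e_\nu$ and $\bar e_{\nu'}$ contribute nothing. Without $\bar e_\nu$, edge $k$ of polygon $\nu$ is $v_{k+1}-v_k$, $\xi_{k\bmod3}/N$ or $0$. For $l\le n_{\nu'}$, the assertion therefore follows from Lemma 4.1(iii) and (4.3). For $l>n_{\nu'}$, the vertex $X_l^{\nu'}$ lies in the span of $\bar e_{\nu'}$, $v_{n_{\nu'}}$ and the $v_i^*$ with $i\in J_{n_{\nu'}}$. By the choice of the indices, this span is orthogonal to polygon $\nu$.

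In the same way, $X_l^\nu\perp u$ for $l>n_\nu$. Together with Lemma 4.1(ii), this gives (iii). □

**Replacing edges by arcs.** Let $(X_k)$ be a polygon with $\|X_k\|\le9$. It may be infinite, or closed with the number of edges divisible by $3$; in the latter case indices are cyclic. Take new orthonormal vectors $n_k,n_k'$ and put
$$p_k=X_k+n_{k-1}+n_k+(98-\|X_k\|^2)^{1/2}n_k',$$
so that $\|p_k\|=10$. The vectors
$$o_k=\frac{p_k+p_{k+1}}2-n_k,\qquad d_k=\frac{p_{k+1}-p_k}{\|p_{k+1}-p_k\|},\qquad n_k$$
are mutually orthogonal. Define $R_k\in[1,10]$ and $s_k\in(\frac12,\frac\pi2)$ by $R_k\cos s_k=1$ and $R_k\sin s_k=\frac12\|p_{k+1}-p_k\|$. The circular arc
$$\omega_k(s)=o_k+R_k(\sin s\;d_k+\cos s\;n_k),\qquad|s|\le s_k,$$
joins $p_k$ to $p_{k+1}$ on the sphere of radius $10$. The arc and its centre $o_k$ lie in $[p_k,p_{k+1}]+\mathbb Rn_k$.

Distinct arcs of the same colour involve disjoint sets of new vectors. Hence, if $z$ is the centre or a point of another arc $l$ of the same colour, then
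$$\langle\omega_k'(s),z\rangle=\frac{R_k\cos s}{\|p_{k+1}-p_k\|}\langle X_{k+1}-X_k,X\rangle\quad\text{for some }X\in[X_l,X_{l+1}].\tag{4.4}$$
The fraction is at least $\frac1{20}$. The same formula holds between two polygons treated with different new vectors.

**Example 4.1** (sharpness for $M\ge2$). Let $\alpha_m$ and $L_m$ be as in Theorem 3.2, with $\sup\alpha_mL_m^2=\infty$. We construct admissible data and parameters for which (1.3) has no strong limit in $\Gamma$.

**Step 1.** We prepare the curves.

In polygon $\nu$ of Lemma 4.2, add the same small new orthogonal vector to every vertex whose index is divisible by $3$. The strict inequalities in Lemma 4.2(i) persist. They now also hold for $l=P_\nu$ and $k\equiv2$, $k<P_\nu-1$.

Replace the edges by arcs $\omega_k^\nu$, using different new vectors for each $\nu$, and call the resulting space $H$. By (4.4), there is $\vartheta_\nu\in(0,1]$ such that, for arcs of the same colour,
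$$\langle(\omega_k^\nu)'(s),\omega_l^\nu(t)\rangle\ge100\vartheta_\nu\quad(k<l),\qquad\langle(\omega_k^\nu)'(s),\omega_l^{\nu'}(t)\rangle\ge0\quad(\nu<\nu').\tag{4.5}$$
Also, $\langle u,\cdot\rangle\ge0$ on all arcs, $\langle u,p_1^\nu\rangle=\|u\|^2$, $p_0^\nu\rightharpoonup0$ and $p_1^\nu\rightharpoonup u$.

Put $K_\nu=4\pi P_\nu\vartheta_\nu^{-P_\nu}$ and $\ell(m)=\lfloor\frac14\min\{L_m,\alpha_1/\alpha_m\}\rfloor$. The sequence $\alpha_m\ell(m)^2$ is unbounded. We can therefore choose indices $m_\nu$ with $m_{\nu+1}>2m_\nu+1$ such that $\ell_\nu=\ell(m_\nu)$ and $\varphi_\nu=K_\nu/\ell_\nu$ satisfy
$$\varphi_1\le\frac1{10},\qquad\varphi_{\nu+1}\le\frac{\varphi_\nu^2}{240},\qquad\frac{10(K_\nu^2+P_\nu K_\nu)}{\alpha_{m_\nu}\ell_\nu^2}\le\frac1\nu.\tag{4.6}$$

**Step 2.** We construct three nonexpansive mappings.

Let $\varphi_{\nu,k}=\varphi_\nu\vartheta_\nu^k$. For $j=0,1,2$, put $S_j0=0$, and on each arc of colour $j$ put
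$$S_j\omega_k^\nu(s)=(1-\varphi_\nu^2)\,\omega_k^\nu(s+\varphi_{\nu,k}),\qquad-s_k\le s\le s_k-\varphi_{\nu,k}.$$
Write $y^+=\omega_k^\nu(s+\varphi_{\nu,k})$ for $y=\omega_k^\nu(s)$. Distances to $0$ and distances within one arc clearly do not increase.

If $y,z$ lie on arcs $k<l$ of the same curve, then (4.5) gives
$$\langle y^+,z^+\rangle-\langle y,z\rangle=\langle y^+-y,z^+\rangle+\langle y,z^+-z\rangle\ge100\vartheta_\nu\varphi_{\nu,k}-100\varphi_{\nu,l}\ge0.$$
All four points have norm $10$, so $\|S_jy-S_jz\|\le\|y^+-z^+\|\le\|y-z\|$.

If $y,z$ lie on curves $\nu<\nu'$, the same identity gives $\|y^+-z^+\|^2\le\|y-z\|^2+200\varphi_{\nu'}$. The new coordinates give $\|y-z\|^2\ge2$. Hence, by (4.6),
$$\begin{aligned}\|S_jy-S_jz\|^2&\le\|(1-\varphi_\nu^2)y^+-z^+\|^2+400\varphi_{\nu'}^2\\&=(1-\varphi_\nu^2)\|y^+-z^+\|^2+100\varphi_\nu^4+400\varphi_{\nu'}^2\\&\le\|y-z\|^2-\varphi_\nu^2+240\varphi_{\nu'}\le\|y-z\|^2.\end{aligned}$$
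Extend each $S_j$ to $H$ by Lemma 2.2.

Take $H_1=H_2=C=Q=H$ and
$$A=I,\quad F=G=0,\quad g=0,\quad f=I-S_0,\quad S_j=I\ \ (j\ge3),\quad U\equiv u,\quad V=I,$$
$$\theta_1=\theta_2=\tau=\gamma=r_m=\tfrac12,\qquad\rho=\mu=1,\qquad\beta_m=\tfrac12(1-\alpha_m).$$
Then $0\in\Gamma=\bigcap_{j=0}^2Fix(S_j)$, and (1.3) becomes
$$x_{m+1}=\alpha_mu+(1-\alpha_m)\tilde T_mx_m,\qquad\tilde T_m=\tfrac12(I+T_m).$$
We call colour $0$ *active* at step $m$ if $\varpi_m^0=1$, and colour $j\in\{1,2\}$ active if $\varpi_m^j=\frac12$. An inactive colour has weight $0$, and $\varpi_m^j\equiv\frac12$ for $j\ge3$. If $j$ is the only active colour, then $\tilde T_m=\frac34I+\frac14S_j$. If none is active, then $\tilde T_m=I$.

**Step 3.** We define the schedule and a comparison sequence $\hat x_m$.

Let $Q_\nu=\lfloor\alpha_1/(2\alpha_{m_\nu}\ell_\nu)\rfloor\ge2$. *Window* $\nu$ starts at $m_\nu$ and consists of $Q_\nu$ periods of $2\ell_\nu$ steps. Its length is at most $\alpha_1/\alpha_{m_\nu}\le m_\nu$. Hence $\alpha_m\ge\alpha_{m_\nu}/2$ on the window, and $\sum\alpha_m\le\alpha_1$ over it. Outside the windows, all colours are active.

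During the first $\ell_\nu$ steps of a period, no colour is active and $\hat x_m$ stays at $p_1^\nu$. Over the whole window, these steps carry $\sum\alpha_m\ge\alpha_1/8$.

Then $\hat x_m$ travels once around curve $\nu$. On arc $k$, only the colour of that arc is active, and each step increases the arc parameter by $\varphi_{\nu,k}/4$. As soon as the parameter exceeds $s_k-\varphi_{\nu,k}$, we replace the point by the endpoint of the arc. The tour takes at most $\sum_k4\pi/\varphi_{\nu,k}\le\ell_\nu$ steps. For the rest of the period, no colour is active and $\hat x_m=p_1^\nu$.

Every period uses all three colours, and $4\ell_\nu\le L_{m_\nu}$. Thus (3.11) holds.

Each step along an arc has error $\|\tilde T_m\hat x_m-\hat x_{m+1}\|\le10\varphi_\nu^2$, because $\|(\omega_k^\nu)''\|\le10$. Each replacement adds at most $10\varphi_\nu$. By (4.6),
$$\sum_{m\in\text{window }\nu}\|\tilde T_m\hat x_m-\hat x_{m+1}\|\le10Q_\nu(\ell_\nu\varphi_\nu^2+P_\nu\varphi_\nu)\le\frac1\nu.\tag{4.7}$$

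**Step 4.** We show that convergence fails.

Suppose that $x_m\to q\in\Gamma$. The comparison sequence passes from $p_1^\nu$ to $p_0^\nu$, so (4.7) gives $\|p_0^\nu-q\|\le\|p_1^\nu-q\|+1/\nu$. The two points have equal norms, and their weak limits yield $\langle u,q\rangle\le0$.

By (2.1),
$$\|x_{m+1}\|^2\le\|x_m\|^2+2\alpha_m\langle u-\tilde T_mx_m,x_{m+1}\rangle.$$
Since $\sum\alpha_m=\infty$, this forces $\langle u-q,q\rangle\ge0$. Therefore $q=0$.

Inside a window, (2.1) also gives
$$\|x_{m+1}-\hat x_{m+1}\|^2\le\|\tilde T_mx_m-\hat x_{m+1}\|^2+2\alpha_m\langle u-\tilde T_mx_m,x_{m+1}-\hat x_{m+1}\rangle.$$
Sum over window $\nu$, using (4.7), $x_m\to0$ and $\|\hat x_m\|=10$. As $\nu\to\infty$, we obtain
$$100+o(1)\le100-2\sum\alpha_m\langle u,\hat x_{m+1}\rangle\le100-\frac{\alpha_1}4\|u\|^2,$$
which is impossible. This completes the proof of Theorem 3.2. □

The second example concerns projections alone. By the result of Dye and Reich [9], the number four cannot be lowered.

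**Theorem 4.1.** *There are closed convex cones $C_0,C_1,C_2,C_3\subset\ell^2$, a point $x_1$, and a sequence $j_m\in\{0,1,2,3\}$ taking each value infinitely often, such that*
$$x_{m+1}=P_{C_{j_m}}x_m$$
*does not converge weakly. There are also three firmly nonexpansive mappings with a common fixed point for which such a product does not converge weakly.*

*Proof.* Traverse the polygons of Lemma 4.2 in succession. This gives an infinite polygon $(X_k)$ with $\langle X_{k+1}-X_k,X\rangle\ge0$ for every $X$ on a later edge of the same colour. Replace its edges by arcs in a separable space $H$.

Divide arc $k$ into $Q_k\ge2$ equal pieces, where $\sum_k50/Q_k<\|u\|/8$. Let $y_1,y_2,\dots$ be all the division points, in order. Piece $i$ joins $y_i$ to $y_{i+1}$ and has the colour of its arc. Let $\tau_i$ be its unit tangent at $y_{i+1}$.

If piece $i$ lies on arc $k$ and has angle $\varphi$, put $b_i=R_k\sin\varphi\in(0,10]$ and
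$$y_i'=y_i+b_i\tau_i=o_k+\cos\varphi\,(y_{i+1}-o_k).$$
Then $\langle\tau_i,y_i'\rangle=0$ and $\|y_i'-y_{i+1}\|\le5\varphi^2$. Since $\varphi<\pi/Q_k$, we get $\sum_i\|y_i'-y_{i+1}\|<\|u\|/8$.

For every earlier piece $i'$ of the same colour,
$$\langle\tau_{i'},z\rangle\ge0,\quad\forall\,z\in[y_i,y_i'].\tag{4.8}$$
Indeed, $z$ is a convex combination of $y_i$, $y_{i+1}$ and $o_k$. If piece $i'$ lies on an earlier arc, (4.8) follows from (4.4). If it lies on the same arc, use $\langle\omega_k'(s),o_k\rangle=0$ and $\langle\omega_k'(s),\omega_k(t)\rangle=R_k^2\sin(t-s)\ge0$ for $s\le t$.

Put $\epsilon_1=1$. Given $\epsilon_i$, choose an integer $N_i\ge1$ and define $\epsilon_{i+1}\le\epsilon_i$ by
$$b_i(1+\epsilon_i^2)^{-N_i}\le2^{-i}\frac{\|u\|}8,\qquad\epsilon_{i+1}=\frac{\epsilon_ib_i}{10}(1+\epsilon_i^2)^{-N_i}.$$
In $H\times\mathbb R\cong\ell^2$, define $C_3=H\times\{0\}$ and
$$C_j=\{(z,t):t+\epsilon_i\langle\tau_i,z\rangle\ge0\text{ for every piece }i\text{ of colour }j\},\qquad j=0,1,2.$$

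Fix a piece $i$ of colour $j$, and put
$$z_n=y_i'-b_i(1+\epsilon_i^2)^{-n}\tau_i,\qquad t_n=\epsilon_ib_i(1+\epsilon_i^2)^{-n}.$$
Then $z_0=y_i$. For $1\le n\le N_i$, the projection of $(z_{n-1},0)$ onto the $i$th half-space is $(z_n,t_n)$. This point satisfies the earlier constraints of $C_j$ by (4.8). It satisfies the later ones because $\|z_n\|\le10$ and $t_n\ge10\epsilon_{i+1}$. It is therefore also the projection onto $C_j$. Hence
$$(P_{C_3}P_{C_j})^{N_i}(y_i,0)=(z_{N_i},0),\qquad\|z_{N_i}-y_i'\|\le2^{-i}\|u\|/8.$$

Start at $(y_1,0)$ and apply these products for $i=1,2,\dots$. Projections are nonexpansive, so after the $i$th product the orbit is within $\|u\|/4$ of $(y_{i+1},0)$. By Lemma 4.2, $\langle y_i,u\rangle$ takes each of the values $0$ and $\|u\|^2$ infinitely often. Thus the inner product of the orbit with $(u,0)$ is at most $\frac14\|u\|^2$ infinitely often and at least $\frac34\|u\|^2$ infinitely often. The orbit does not converge weakly.

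Finally, the restrictions of $P_{C_3}P_{C_j}$ to the subspace $C_3$, for $j=0,1,2$, are firmly nonexpansive and fix $0$. They give the second assertion. □

## 5. CONCLUSION

The hybrid algorithm (1.3) keeps its strong convergence under unbounded waiting times, within the limits set by Theorem 3.1. For step sizes $\alpha_m=(m+1)^{-s}$ with $0<s\le1$ and nondecreasing bounds $L_m$, Theorem 3.2 gives the exact conditions: $L_m=o(m^s)$ when $M=1$, and $L_m=O(m^{s/2})$ when $M\ge2$. The same construction shows that the Amemiya–Ando theorem does not extend to four convex sets.

Example 4.1 skips the split step at some iterations. If that step must be performed in every iteration, the example still applies for $M\ge3$, with trivial split data and the three colours assigned to $S_1,S_2,S_3$. For $M=2$ and $\varpi_m^0\equiv1$, the bound $\sup\alpha_mL_m^2<\infty$ remains sufficient, but we have not determined whether it is necessary.

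## REFERENCES

[1] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239-244.

[2] K. Aoyama, Y. Kimura, Strong convergence theorems for strongly nonexpansive sequences, Appl. Math. Comput. 217 (2011), 7537-7545.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[4] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[5] P.A. Borodin, E. Kopecká, Weak limits of consecutive projections and of greedy steps, Proc. Steklov Inst. Math. 319 (2022), 56-63.

[6] R.E. Bruck, Random products of contractions in metric and Banach spaces, J. Math. Anal. Appl. 88 (1982), 319-332.

[7] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013), 255-283.

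[8] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117-136.

[9] J.M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, Nonlinear Anal. 18 (1992), 199-207.

[10] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[11] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[12] S. Husain, N. Singh, A hybrid iterative algorithm for a split mixed equilibrium problem and a hierarchical fixed point problem, Appl. Set-Valued Anal. Optim. 1 (2019), 149-169.

[13] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899-912.

[14] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

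[15] T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342-352.

[16] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, SIAM J. Optim. 2 (1992), 425-434.

[17] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83-93.

[18] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[19] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504, North-Holland, Amsterdam, 2001.

[20] C. Zhang, C. Yang, A new explicit iterative algorithm for solving a class of variational inequalities over the common fixed points set of a finite family of nonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), Article ID 60.
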